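# The limit accuracy of deterministic grid algorithms for bound constrained convex optimization

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Grid algorithms and pattern search methods see the objective function only on a mesh. We ask how accurately a deterministic method can minimize a convex function over the unit box in $\mathbb R^n$ from $N$ exact values on the grid of spacing $h$. Only function evaluations are counted. For normalized Lipschitz functions ($p=1$) and normalized smooth functions ($p=2$), the best worst-case error is $\rho^p$, where
$$\rho=\min\{\sqrt h,\ nh/\ln N\}$$
up to a factor $O(\ln 2n)$. This holds for all budgets $N$ between a fixed polynomial in $n/h$ and $e^{\sqrt n}$. The lower bound holds for every $N\ge2$. Exhaustive search, by comparison, has $\rho$ of order $h$.

For smooth convex functions it follows that, whenever $h\ge\ln(2n)(\ln N/n)^2$, no deterministic method improves on the error bound of coordinate search by more than a factor $O(\ln 2n)$. On grids with $e^{-\sqrt n}\le h\le n^{-2}$, deterministic methods need $\exp(n^{1/2+o(1)})$ evaluations to reach an accuracy which a randomized method reaches with polynomially many.

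KEY WORDS:
bound constrained optimization, grid algorithm, pattern search, unrelaxable integer variables, limit accuracy, oracle complexity.
2020 MSC Classification: 90C56, 90C60, 90C25

## 1 Introduction

This paper concerns the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=[0,1]^n \tag{1}$$
for a convex function $f$ that can be evaluated only on the grid $\Gamma=\Omega\cap h\mathbb Z^n$, where $M=1/h$ is an integer. No derivatives are available. Evaluations are regarded as so expensive that all other work is free.

The grid may come from the application, when variables are integral or carry a fixed number of decimals [2, 9]. It may also come from the method. The grid algorithm of Elster & Neumaier [7], pattern search [17] and mesh adaptive direct search [1] all work on one grid until progress stops, and then refine it.

For smooth functions without noise, Elster & Neumaier proved that the reduced gradient is $O(h)$ at the moment of refinement. For convex $f$ this gives an error $O(h)$ in the function value. Yet the best point of the same grid has error $O(h^2)$. One would like to know whether the grid is really exhausted at that moment, or whether better models and better search directions could extract more from it.

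Let $|x|$ be the Euclidean norm and $\|x\|=|x|/\sqrt n$, so that $\Omega$ has diameter one. Write $f^*=\min_\Omega f$. The class $\mathcal F_1$ consists of the convex functions on $\mathbb R^n$ with
$$|f(y)-f(x)|\le\|y-x\|. \tag{2}$$
The class $\mathcal F_2$ consists of the differentiable convex functions on $\mathbb R^n$ with $\max_\Omega f-f^*\le1$ and
$$f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac12\|y-x\|^2. \tag{3}$$

A deterministic method evaluates $f$ exactly at no more than $N$ adaptively chosen grid points and returns a grid point $x$. Let $e_p(N)$ be the infimum, over all such methods, of the worst error $f(x)-f^*$ on $\mathcal F_p$. Put $\Lambda=\ln 2n$. Throughout, $c$ and $C$ denote positive absolute constants. For $p=1,2$ we prove
$$e_p(N)^{1/p}\ge c\,\min\Big\{\sqrt{h/\Lambda},\ \frac{nh}{\Lambda\ln N}\Big\}\qquad\text{for }N\ge2, \tag{4}$$
$$e_p(N)^{1/p}\le C\,\min\Big\{\sqrt h,\ \frac{nh}{\ln N}+\sqrt n\,h\Big\}\qquad\text{for }N\ge(2n/h)^C. \tag{5}$$
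The two bounds agree within a factor $O(\Lambda)$ whenever $\ln N\le\max\{\sqrt n,\,n\sqrt h\}$.

For polynomial budgets, and up to logarithms, there are thus two regimes. For $h\ge n^{-2}$ a deterministic method can use only half of the digits of the grid: the error is $h^{p/2}$ instead of $h^p$. In this range the first order bound of [7] reflects a limitation of all deterministic methods. For $h\le n^{-2}$ the order $h^p$ is recovered, at the price of a factor $n^p$.

Without a grid, the methods of Nemirovski & Yudin [11] and Protasov [13] reach any accuracy from function values, with a cost polynomial in $n$. Kerger [8] gives a nearly matching lower bound on that cost. On a grid, the exact minimum is found by the methods of Larson et al. [9] and Veselov et al. [18]. In the worst case this requires exponentially many evaluations, since every function on $\{0,1\}^n$ has a convex extension.

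The closest earlier results concern convex functions with bounded noise. The randomized annealing method of Belloni et al. [4] reaches accuracy $\varepsilon$ at noise level $\varepsilon/n$. For Lipschitz functions on a ball, Li & Risteski [10] identified the noise threshold of randomized methods as $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$, up to logarithms; see also [12, 15]. If rounding to the grid is treated as noise of level $h$, this threshold corresponds to the error $\min\{n^{1/4}\sqrt h,\,nh\}$. The bound (5) improves on both terms without randomization. The lower bounds of [10, 12, 15] rely on falsified function values and do not apply here.

Section 2 describes the algorithms. The main one searches uphill until convexity excludes part of the grid. Excluding a cone behind a high point is an idea of [11, 13]. What we add is a probability distribution on the remaining grid points that moves with the search and determines the trial points, and a way of keeping rounding errors from accumulating.

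Section 3 proves (5). It also shows that the main algorithm tolerates noise of unknown level, as does the algorithm of [7].

Section 4 proves (4) and draws the consequences stated in the abstract. As in [10, 15], the minimum is hidden in a direction almost orthogonal to all evaluation points. As in the volume bounds of [3], the instance is completed after the method has run. To make all values exact, we stretch a quadratic along a subspace that stays far from the integer points. The existence of this subspace follows from a counting argument of the kind used by Rudelson & Vershynin [14].

## 2 The algorithms

In all algorithms and proofs we use *grid units*: we replace $f$ by $M^pf(\cdot/M)$. Then $\Omega=[0,M]^n$ and $\Gamma=\Omega\cap\mathbb Z^n$. Conditions (2) and (3) are unchanged, $f$ varies by at most $M^p$ on $\Omega$, and errors are multiplied by $M^p$. Theorems and corollaries are stated in the original units.

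For $x\in\mathbb R^n$ let $Z(x)$ be the random integer point with components $\lfloor x_i+U\rfloor$, where a single $U$ is uniform on $[0,1)$. It takes at most $n+1$ values, so expectations over it can be computed deterministically. These values lie in $\Gamma$ if $x\in\Omega$, and
$$EZ(x)=x,\qquad E\|Z(x)-x\|^2\le\tfrac14. \tag{6}$$
Hence the best grid point has error at most $1/2$ for $p=1$, and at most $1/8$ for $p=2$.

Two simple methods serve for coarse grids. The unit vectors are denoted by $e^i$.

**Algorithm A (coordinate search, $p=2$):**

Start at any $z\in\Gamma$. As long as some neighbour $z\pm e^i\in\Gamma$ lowers $f$ by at least $1/(2n)$, move there.

**Algorithm B ($p=1$):**

If $M<9$, return any grid point. Otherwise put $r=\lceil\sqrt M\rceil$, $Q=[r,M-r]^n$, and
$$b_j=\frac{j}{r+1-j},\qquad \psi(\pm j)=\frac{b_0+\dots+b_j}{n}\qquad(j=0,\dots,r).$$

STEP 1. Choose $x\in Q$, and perform Steps 2 and 3 $M$ times.

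STEP 2. Set $k=0$. As long as a move to some $k\pm e^i\in[-r,r]^n$ raises $f(\lfloor x\rfloor+k)-\sum_i\psi(k_i)$ by at least $1/(nr)$, make this move.

STEP 3. Put $\hat g_i=\operatorname{sign}(k_i)\,b_{|k_i|}/n$. Replace $x$ by the projection of $x-\frac12n\sqrt M\,\hat g$ onto $Q$.

STEP 4. Return $\lfloor\bar x\rfloor$, where $\bar x$ is the average of the $M$ points at which Step 2 was entered.

No difference quotient is formed here. The position at which the uphill search stops encodes an approximate subgradient.

**Algorithm C (fine grids, $p=1$ or $2$):**

This method may use noisy values $\tilde f$ with $|\tilde f-f|\le\Delta$ on $\Gamma$. It depends on an integer $\ell$ with $\ln2n\le\ell\le n$. Put
$$K=1400\,(n+n^2/\ell^2).$$
For $p=2$ let $a=0$ and $\eta_0=1/8$. For $p=1$ let $a=\lceil\sqrt K\rceil$ and $\eta_0=1/a$. If $M\le2a$, return any grid point. Otherwise let $Q=[a,M-a]^n$.

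The method moves through points $u\in Q$ that need not lie on the grid. At such a point it uses a substitute for $f(u)$, which we call a *reading*. A reading is either *fresh* or the *continuation* of an earlier one. It costs at most $n+1$ evaluations.

For $p=2$, every reading at $u$ is $v=E\tilde f(Z(u))$.

For $p=1$, let $\kappa(s)=\cos(\pi s/2a)$ for $|s|<a$, and $\kappa(s)=0$ otherwise. A reading at $u$ has an *anchor* $z\in\mathbb Z^n$ with $\max_i|z_i-u_i|<a$, so that $z\in\Gamma$. Its value is
$$v=\tilde f(z)+\frac an\sum_i\ln\kappa(z_i-u_i). \tag{7}$$
A fresh reading has the anchor $\lfloor u\rfloor$. To continue a reading from $u$ to $u'$, put $x=z+u'-u$ and let $\pi_i$ be the distribution of $Z(x)_i$. Reweight it to
$$\pi_i'(m)=\pi_i(m)\,\kappa(m-u_i')/\mu_i\qquad(m\in\mathbb Z), \tag{8}$$
where $\mu_i$ is the normalizing constant. Let $x_i'$ be the mean of $\pi_i'$. The new anchor is that value of $Z(x')$ which gives the largest reading at $u'$.

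The trial points are chosen as follows. Let $\nu$ be a positive probability vector on a finite set $S\subset\mathbb R^n$, with mean $u=\sum\nu(y)y$. Put $|\nu|^2=\sum\nu(y)^2$. An *$\alpha$-poll* for $\nu$ consists of a subset $S'\subseteq S$ and at most $e^{13\ell}$ positive probability vectors $\nu'$ on $S$, such that:

(P1) $|\nu'|^2\le|\nu|^2\exp(2\alpha+10^4\alpha^2n^2/\ell)$ for each $\nu'$;

(P2) $S'$ has at least $1/(11|\nu|^2)$ elements;

(P3) for each $y\in S'$, the point $u-\alpha(y-u)$ lies in the convex hull of the means of the $\nu'$.

A *run* with threshold $\eta$ starts from $S=Q\cap\Gamma$ and repeats three phases until $S$ is empty.

Phase I (starting phase):

STEP 1. Let $\nu$ be uniform on $S$. Take a fresh reading $v$ at its mean, and set $j=0$.

Phase II (ascent phase):

STEP 1. Choose an $\alpha_j$-poll for $\nu$, where $\alpha_j=2/(K+j)$.

STEP 2. For each $\nu'$ of the poll, continue the reading $v$ to the mean of $\nu'$, obtaining $v'$.

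STEP 3. If some $v'\ge v+\eta$, replace $(\nu,v,j)$ by $(\nu',v',j+1)$ and go to Step 1. Otherwise enter Phase III.

Phase III (elimination phase):

STEP 1. Remove the set $S'$ of the last poll from $S$.

Algorithm C performs runs for $\eta=\eta_0,2\eta_0,4\eta_0,\dots$, ending with the first threshold above $3M^2$. It returns the evaluation point with the smallest value of $\tilde f$.

By (P3), a failed poll shows that no point of $S'$ is much better than the start of the ascent. By (P1), the distribution stays spread out during the ascent, so that $S'$ is large by (P2).

## 3 Convergence analysis

For $p=1$, every subgradient $g$ satisfies $|g|\le1/\sqrt n$, and hence $|g^Ts|\le\|s\|$ for all $s$.

**Proposition 1:** With exact values, Algorithms A and B use $O(n^2M^2)$ evaluations. The error of A on $\mathcal F_2$ is at most $M$. The error of B on $\mathcal F_1$ is $O(\sqrt M)$.

**Proof:** Algorithm A makes at most $2nM^2$ moves. Let $g$ be the gradient at its final point $z$. If $z\pm e^i\in\Gamma$, then (3) gives
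$$-\tfrac1{2n}<f(z\pm e^i)-f(z)\le\pm g_i+\tfrac1{2n}.$$
Thus $g_i(y_i-z_i)\ge-M/n$ for all $y\in\Omega$, and convexity gives $f^*\ge f(z)-M$.

In Step 2 of Algorithm B, the maximized quantity can rise by at most $r$. So there are at most $nr^2$ moves, which gives the evaluation count.

Let $g$ be a subgradient at the final point $z=\lfloor x\rfloor+k$, and put $s=ng$, so that $\|s\|\le1$. Consider a coordinate with $k_i=j\ge0$; negative values are symmetric. Since $f(z\pm e^i)-f(z)\ge\pm g_i$, the stopping test gives
$$s_i>b_j-2/r,\qquad\text{and}\qquad s_i<b_{j+1}+1/r\ \text{ if }j<r.$$
In particular $b_j\le|s_i|+1$. For $j<r$ we have $b_{j+1}-b_j\le2(1+b_j)^2/r$. For $j=r$ we have $s_i-b_r=s_i-r\le s_i^2/(4r)$. In all cases
$$|s_i-n\hat g_i|\le3(2+|s_i|)^2/r.$$
It follows that $\sum_i|g_i-\hat g_i|\le27/r$ and $|\hat g|\le2/\sqrt n$. Since $\|z-x\|\le r+1$,
$$f(y)\ge f(x)+\hat g^T(y-x)-2(r+1)-27M/r\qquad(y\in\Omega). \tag{9}$$

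Put $\beta=\frac12n\sqrt M$ and fix $y\in Q$. Each projected step lowers $|x-y|^2$ by at least $2\beta\hat g^T(x-y)-4\beta^2/n$. Hence the average of $\hat g^T(x-y)$ over the $M$ steps is at most $nM/(2\beta)+2\beta/n=2\sqrt M$. Now average (9), and use $\min_Qf\le f^*+r$ and $f(\lfloor\bar x\rfloor)\le f(\bar x)+1$. □

The next result separates two kinds of error. For $p=1$, a reading yields a lower bound for $f$ only up to an error of order $a$, but the loss in one continuation is merely of order $1/a$.

**Proposition 2:** Continuations are well defined. With each reading $v$ at $u$ one can associate a vector $g$ such that
$$f(y)\ge v+g^T(y-u)-a-1-\Delta\qquad\text{for all }y, \tag{10}$$
and such that the continuation $v'$ to any $u'\in Q$ satisfies
$$v'\ge v+g^T(u'-u)-\eta_0-2\Delta. \tag{11}$$
No reading exceeds $\max_\Gamma\tilde f$. A fresh reading is at least $\tilde f(z)-1$ for some evaluation point $z$.

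**Proof:** For $p=2$ take $g=\nabla f(u)$. By convexity, (3) and (6),
$$f(u)-\Delta\le v\le f(u)+\tfrac18+\Delta.$$
This gives (10) and (11). The last two claims hold because $v$ is an average of values of $\tilde f$.

For $p=1$ take a subgradient $g$ at the anchor $z$. Then (10) follows from $v\le\tilde f(z)$ and $\|z-u\|\le a$. Put $\omega=\pi/(2a)$. Since $a\ge37$, we have $a\ln\cos\omega\ge-1$, which proves the claim on fresh readings.

To prove (11), fix $i$ and write $d=z_i-u_i=x_i-u_i'$ and $t=x_i-\lfloor x_i\rfloor$. Then
$$\mu_i=(1-t)\,\kappa(d-t)+t\,\kappa(d+1-t).$$
Since $\cos\omega s\le\kappa(s)$ for $|s|\le a+1$, the identity
$$\sin\omega\,\cos\omega d=\sin(\omega(1-t))\cos(\omega(d-t))+\sin(\omega t)\cos(\omega(d+1-t))$$
yields $\mu_i\ge\kappa(d)\,(\sin\omega)/\omega>0$. So (8) is well defined.

The distribution $\pi_i'$ is carried by two adjacent integers, so it is the distribution of $Z(x')_i$. In particular, every value of $Z(x')$ is an admissible anchor at $u'$. By Pinsker's inequality, the relative entropy $D(\pi_i'\|\pi_i)$ is at least $2(x_i'-x_i)^2$. Also $\ln(\omega/\sin\omega)\le\omega^2/5\le1/(2a^2)$. Therefore
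$$E\ln\kappa(Z(x')_i-u_i')=\ln\mu_i+D(\pi_i'\|\pi_i)\ge\ln\kappa(d)-\frac1{2a^2}+2(x_i'-x_i)^2.$$
Moreover
$$Ef(Z(x'))\ge f(z)+g^T(x'-z)\ge f(z)+g^T(u'-u)-\|x'-x\|.$$
Hence the expected value of the reading at $u'$ with anchor $Z(x')$ is at least
$$v+g^T(u'-u)-2\Delta-\frac1{2a}+2a\|x'-x\|^2-\|x'-x\|.$$
The last two terms sum to at least $-1/(8a)$. The best anchor does at least as well as the average, and (11) follows. □

To construct polls we use two known results.

*Reweighting theorem* (Cohen et al. [5]). Given finitely many vectors $x_i\in\mathbb R^d$ and numbers $\beta_i>0$, there are weights $w_i\in[0,1]$ such that
$$w_i\,x_i^T\Big(\sum_jw_jx_jx_j^T\Big)^{+}x_i\le\beta_i\ \text{ for all }i,\qquad \sum_{i:\,w_i\ne1}\beta_i\le d.$$
Here $+$ denotes the pseudoinverse.

*Random projections* (Dasgupta & Gupta [6]). If $P$ projects onto a uniformly random $\ell$-dimensional subspace of $\mathbb R^d$ and $\beta>1$, then for each fixed $s$ the event $|Ps|^2>\beta\ell|s|^2/d$ has probability at most $\exp(\frac\ell2(1-\beta+\ln\beta))$. For $\beta=16$ this is below $e^{-6\ell}$.

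**Proposition 3:** Let $\ln2n\le\ell\le n$ and $0<\alpha\le1/(700n)$. Then every positive probability vector $\nu$ on a finite set $S\subset\mathbb R^n$ has an $\alpha$-poll.

**Proof:** In this proof $E$ denotes the average with respect to $\nu$. Put
$$\theta(y)=\nu(y)/|\nu|^2,\qquad \phi(y)=(1,y,\theta(y))\in\mathbb R^{n+2}.$$
Since $E\theta=1$, the set $S_0=\{\theta\le8\}$ has measure at least $7/8$.

*The set $S'$.* Apply the reweighting theorem to the vectors $\sqrt{\nu(y)}\,\phi(y)$, $y\in S_0$, with bounds $24n\,\nu(y)$. Extend the resulting weights $w$ by zero outside $S_0$, and let $S'=\{w=1\}$. Since $n+2\le3n$, we get $\nu(S')\ge3/4$. Each point of $S'$ has mass at most $8|\nu|^2$, so (P2) holds.

Let $F$ be the range of $\Sigma=E[w\phi\phi^T]$, and put $s_y=\sqrt{w(y)}\,(\Sigma^+)^{1/2}\phi(y)\in F$. Then
$$\Sigma^{1/2}s_y=\sqrt{w(y)}\,\phi(y),\qquad E[ss^T]=I_F,\qquad |s_y|^2\le24n.$$

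*Blocks.* Let $J=\lceil(n+2)/\ell\rceil$, so that $n\le J\ell\le3n$, and regard $F$ as a subspace of $\mathbb R^{J\ell}$. Split $\mathbb R^{J\ell}$ at random into $J$ orthogonal blocks of dimension $\ell$, with projections $P_1,\dots,P_J$. Let $Y$ be the set of $y$ with $|P_js_y|^2>16|s_y|^2/J$ for some $j$.

The expected value of $\nu(Y)$ is at most $Je^{-6\ell}\le3n(2n)^{-2}e^{-4}\le1/(48n)$. Fix a splitting with $\nu(Y)\le1/(48n)$. Then
$$|P_js_y|\le20\sqrt\ell\quad(y\notin Y),\qquad B:=E[1_{S\setminus Y}\,ss^T]\succeq\tfrac12I_F.$$

*Reproducing functions.* For $b\in\mathbb R^{J\ell}$ define a function on $S$ by
$$q_b(y)=1_{S\setminus Y}(y)\,\sqrt{w(y)}\;s_y^Tb.$$
It vanishes outside $S_0$, and it satisfies $Eq_b^2\le|b|^2$ and $E[q_b\phi]=\Sigma^{1/2}Bb$. For $y\in S'$ put $b(y)=B^+s_y$. Then
$$E[q_{b(y)}\phi]=\phi(y),\qquad \sum_j|P_jb(y)|\le\sqrt J\,|b(y)|\le10\sqrt{nJ}. \tag{12}$$

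In each block choose at most $5^\ell$ vectors of length $20\sqrt{nJ}$ whose convex hull contains the ball of radius $10\sqrt{nJ}$ in that block. A scaled $\frac12$-net of the unit sphere will do. Let $\mathcal P$ be the convex hull of the corresponding functions $q_b$. By (12), $\mathcal P$ contains $q_{b(y)}$ for every $y\in S'$. The generators of $\mathcal P$, and hence all $q\in\mathcal P$, satisfy
$$\max|q|\le400\sqrt{nJ\ell}\le700n,\qquad Eq^2\le400nJ\le1200n^2/\ell. \tag{13}$$

*The poll.* Let
$$\mathcal P'=\{q\in\mathcal P:\ Eq=1,\ E[q\theta]\ge0\}.$$
By (12), this set still contains all $q_{b(y)}$ with $y\in S'$. Cutting the convex hull of $m$ points by a hyperplane or a halfspace leaves a polytope with at most $m^2$ vertices. So $\mathcal P'$ has at most $(J5^\ell)^4\le e^{13\ell}$ vertices. For each vertex $q$ put
$$\nu'=(1+\alpha-\alpha q)\,\nu.$$
By (13) and $Eq=1$, this is a positive probability vector. Furthermore
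$$\frac{|\nu'|^2}{|\nu|^2}=E[\theta(1+\alpha-\alpha q)^2]\le(1+\alpha)^2+8\alpha^2Eq^2,$$
which gives (P1). Finally, the mean of $(1+\alpha-\alpha q)\nu$ is an affine function of $q$. For $q=q_{b(y)}$ it equals $(1+\alpha)u-\alpha y$, by (12). This gives (P3). □

**Theorem 1:** Let $p\in\{1,2\}$ and $f\in\mathcal F_p$, and let $\ell$ be an integer with $\ln2n\le\ell\le n$. Suppose the function values have errors at most $\Delta\le1$. Then Algorithm C, which does not use $\Delta$, stops after at most $(e^\ell/h)^C$ evaluations. It returns a grid point $x$ with
$$f(x)-f^*\le C\big((\lambda h)^p+\lambda^2\Delta\big),\qquad\text{where }\lambda=n/\ell+\sqrt n.$$

**Proof:** In grid units we have $\Delta\le M^2$, and we must show that the error is $O(K^{p/2}+K\Delta)$. This is clear if $M\le2a$, so assume $M>2a$. Since $\alpha_j\le2/K\le1/(700n)$, all polls exist.

*Number of evaluations.* By Proposition 2, the reading can rise by at most $M^2+2\Delta+1\le4M^2$ during one ascent phase. Since $1/\eta\le8M$, there are at most $j_1=32M^3$ successful polls in that phase. We have
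$$\sum_{j<j_1}\Big(2\alpha_j+10^4\alpha_j^2\frac{n^2}\ell\Big)\le4\ln(1+j_1)+\frac{4\cdot10^4\,n^2}{\ell(K-1)}\le4\ln(1+j_1)+30\ell.$$
Initially $1/|\nu|^2$ is the size of $S$. By (P1) and (P2), each elimination phase therefore removes at least the fraction $e^{-30\ell}(1+j_1)^{-4}/11$ of $S$.

At the start of a run, $S$ has at most $(M+1)^n$ points. Each poll costs at most $(n+1)e^{13\ell}$ evaluations, and there are $O(\ln2M)$ runs. Since $2n\le e^\ell$, the total is at most $(Me^\ell)^C$.

*Accuracy.* One of the runs has $\eta_0+2\Delta\le\eta\le2(\eta_0+2\Delta)$. Let $y$ minimize $f$ on $Q\cap\Gamma$, so that $f(y)\le f^*+a+1$. Consider the ascent phase of that run after which $y$ is removed. Let $v_0$ be its fresh reading, and let $j,u,v,g$ refer to its last poll.

That poll failed, so (11) gives $g^T(u'-u)<2\eta$ for every trial point $u'$. By (P3),
$$g^T(y-u)\ge-2\eta/\alpha_j=-(K+j)\eta.$$
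On the other hand $v\ge v_0+j\eta$. Inserting both bounds into (10), we find
$$f(y)\ge v_0-K\eta-a-1-\Delta.$$
By Proposition 2, the returned point satisfies $\tilde f(x)\le v_0+1$. Hence
$$f(x)\le f^*+K\eta+2a+3+2\Delta.$$
Since $K\eta_0+a=O(K^{p/2})$, the assertion follows. □

**Theorem 2:** The upper bound (5) holds for $p=1,2$ and all $n$ and $h=1/M$.

**Proof:** Proposition 1 gives the term $\sqrt h$. Let $C'$ be the constant of Theorem 1, and take $\ell=\min\{n,\lfloor\ln N/(2C')\rfloor\}$. If $N\ge(2n/h)^C$ with $C$ large enough, then $\ell\ge\ln2n$, $(e^\ell/h)^{C'}\le N$, and $n/\ell\le1+4C'n/\ln N$. Theorem 1 with $\Delta=0$ gives the other term. □

## 4 Lower bounds

We first give a condition under which exact values on a finite set $X$ can hide a deep minimum. The tangent planes of a quadratic are tilted by a common vector $w$, and the points of $X$ must be too far apart to detect the tilt.

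We use the interpolation theorem of Taylor et al. [16]. Finitely many triples $(x_i,f_i,g_i)$ are the points, values and gradients of a convex function with $L$-Lipschitz gradient if and only if
$$f_j\ge f_i+g_i^T(x_j-x_i)+\frac1{2L}|g_j-g_i|^2\qquad\text{for all }i,j. \tag{14}$$

**Proposition 4:** Let $X\subset\mathbb R^n$ be finite and nonempty, and let $w\ne0$ and $\tau\ge4$. Suppose that
$$|w^T(x-y)|\le\tfrac14|x-y|^2,\qquad w^Tx\le\frac{|w|\,|x|}{2\sqrt\tau}\qquad(x,y\in X). \tag{15}$$
Put $G=4\sqrt\tau\,|w|$ and
$$H_1(x)=\max_{|s|\le G}\big(s^Tx-\tfrac12|s|^2\big),\qquad H_2(x)=\tfrac12|x|^2.$$
Then there are convex functions $\varphi_1,\varphi_2$ on $\mathbb R^n$ with
$$\varphi_p=H_p\ \text{ on }X,\qquad \varphi_p(\tau w)\le-\tfrac12\tau|w|^2.$$
In the Euclidean norm, $\varphi_1$ is $G$-Lipschitz, and $\varphi_2$ has a $2$-Lipschitz gradient that vanishes at $\tau w$.

**Proof:** Put $D=\frac12\tau|w|^2$. For $x\in X$ define the tilted plane
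$$l_x(y)=\tfrac12|x|^2+(x-w)^T(y-x).$$
Using the second condition in (15) and maximizing over $|x|$, we get
$$\begin{aligned}l_x(\tau w)+\tfrac14|x-w|^2&=-\tfrac14|x|^2+(\tau+\tfrac12)\,w^Tx-(\tau-\tfrac14)|w|^2\\&\le\Big(\frac{(\tau+1/2)^2}{4\tau}-\tau+\frac14\Big)|w|^2\le-D.\end{aligned} \tag{16}$$

For $p=2$, apply (14) with $L=2$ to the triples $(x,\frac12|x|^2,x-w)$, $x\in X$, and $(\tau w,-D,0)$. For two points of $X$, (14) follows from the first condition in (15). The two inequalities involving $\tau w$ are (16) and $\frac12|x|^2\ge-D+\frac14|x-w|^2$. The latter holds since $D\ge\frac12|w|^2$.

For $p=1$, note that $H_1=H_2$ on the ball of radius $G$. Let $x\in X$ with $|x|\le G/2$. The convex function
$$y\mapsto H_1(y)-\tfrac12|x|^2-x^T(y-x)$$
equals $\frac12|y-x|^2$ for $|y-x|\le G/2$. Outside this ball it is therefore at least $\frac14G|y-x|\ge|w||y-x|$. Together with (15), this shows $l_x\le H_1$ on $X$, with equality at $x$.

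For $x\in X$ with $|x|>G/2$, redefine $l_x$ as the tangent plane $s^Ty-\frac12|s|^2$ of $H_1$ at $x$. Here $s$ is a positive multiple of $x$ with $G/2\le|s|\le G$. By (15),
$$l_x(\tau w)\le|s|\,(G/8-|s|/2)\le-G^2/16\le-D.$$
All slopes have norm at most $G$. Thus $\varphi_1=\max_{x\in X}l_x$ has the required properties. □

Below we use the standard bound $2e^{-k\delta^2/2}$ for the probability that a uniformly random unit vector $v\in\mathbb R^k$ satisfies $|v^Ty|>\delta|y|$, for a fixed $y$.

**Proposition 5:** Let $n\ge16$, $k=\lfloor n/\Lambda\rfloor$ and $c_0=10^{-4}$. There is a $k$-dimensional subspace $V\subset\mathbb R^n$ such that
$$\operatorname{dist}(z,V)\ge c_0\min\{|z|,\sqrt n\}\qquad\text{for all }z\in\mathbb Z^n\text{ with }|z|\le n, \tag{17}$$
and such that at least half of the unit vectors $v\in V$ satisfy
$$\max_i|v_i|\le3\sqrt{\Lambda/n}. \tag{18}$$

**Proof:** Choose $V$ uniformly at random. A random unit vector of $V$ is then uniform on the sphere of $\mathbb R^n$. It violates (18) with probability at most $(2n)^{-7/2}\le1/8$. By Markov's inequality, the second requirement fails with probability at most $1/4$.

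For fixed $z\ne0$, the ratio $\operatorname{dist}(z,V)/|z|$ is distributed as $|x'|/|x|$, where $x=(x',x'')\in\mathbb R^{n-k}\times\mathbb R^k$ is uniform in the unit ball $B^n$. If this ratio is at most $t$, then $x\in(tB^{n-k})\times B^k$. Since $B^{n-k}\times B^k\subset\sqrt2B^n$, this has probability at most $2^{n/2}t^{n-k}$.

Assign each integer point with $0<|z|\le n$ to the least $j\ge0$ with $|z|\le2^j\sqrt n$. At most $n$ classes occur, and each has $2^j\le2n$, hence $2^{jk}\le e^n$. Comparing volumes of unit cubes with that of a ball shows that class $j$ has at most $(7\cdot2^j)^n$ points. Each of them satisfies $\min\{|z|,\sqrt n\}\le2^{1-j}|z|$. Since $k\le n/2$, condition (17) fails in class $j$ with probability at most
$$(7\cdot2^j)^n\,2^{n/2}\,(2c_02^{-j})^{n-k}\le\big(14e\sqrt{c_0}\big)^n\le0.39^n.$$
Since $n\,0.39^n+\frac14<1$, a suitable $V$ exists. □

**Theorem 3:** The lower bound (4) holds for $p=1,2$ and all $n$ and $h=1/M$.

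**Proof:** Put
$$k=\lfloor n/\Lambda\rfloor,\qquad \tau=\min\Big\{M,\ \frac{k}{48\ln N}\Big\}.$$
If $\tau<4$, the minimum in (4) is $O(1)$ in grid units. It then suffices to take $f(x)=\|x-x^0\|^p/p$, with $x^0$ the centre of a grid cell, since every grid point has error at least $1/8$. So assume $\tau\ge4$, which implies $M\ge4$ and $n\ge16$. Move the origin to a grid point nearest to the centre of $\Omega$.

Let $P$ be the orthogonal projection onto the subspace $V$ of Proposition 5, and put
$$A=\sqrt{\min\{M/\tau,\ \tau\Lambda\}},\qquad T=I-P+A^{-1}P,\qquad \beta=\frac{c_0^2}{12}\sqrt{\frac n\Lambda}.$$
Then $1\le A\le\sqrt n$, and $T$ does not increase norms. For $z\in\mathbb Z^n$ we claim
$$|Tz|^2\ge\begin{cases}c_0^2\sum_i|z_i|&\text{if }|z|\le\sqrt n,\\[2pt] 2c_0\sqrt n\,|Pz|/A&\text{if }|z|>\sqrt n.\end{cases} \tag{19}$$
The first case follows from (17) and $|z_i|\le z_i^2$. For $\sqrt n<|z|\le n$, use (17) and $|Tz|^2\ge2\operatorname{dist}(z,V)\,|Pz|/A$. For $|z|>n$, use $|Tz|^2\ge|z|^2/A^2\ge\sqrt n\,|z|/A$.

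Let $G=4\sqrt\tau A\beta$, define $H_p$ as in Proposition 4, and put $\gamma_1=G\sqrt n$ and $\gamma_2=2n$. Run the given deterministic method on the function $H_p(Tz)/\gamma_p$, which belongs to $\mathcal F_p$. Let $W$ consist of its evaluation points and its output.

The points of $W$ and their pairwise differences form, up to sign, at most $2N^2$ nonzero vectors. For each such vector $z$, a random unit vector $v\in V$ violates
$$|v^Tz|\le\frac{|Pz|}{2\sqrt\tau} \tag{20}$$
with probability at most $2e^{-k/(8\tau)}\le2N^{-6}$. Since $4N^{-4}\le1/4$, some $v$ satisfies (18) and all these inequalities.

Put $w=A\beta v$, so that $|w|=A\beta$ and $w^TTz=\beta v^Tz$. We check (15) for $X=TW$. Let $z$ be a difference of two points of $W$. If $|z|\le\sqrt n$, then (18) and (19) give
$$|w^TTz|\le\tfrac14c_0^2\sum_i|z_i|\le\tfrac14|Tz|^2.$$
If $|z|>\sqrt n$, then (20), $A^2\le\tau\Lambda$ and (19) give
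$$|w^TTz|\le\frac{c_0^2\sqrt n}{24\sqrt{\tau\Lambda}}\,|Pz|\le\frac{c_0\sqrt n}{2A}\,|Pz|\le\tfrac14|Tz|^2.$$
The second condition in (15) follows from (20) for $z\in W$, since $|Pz|\le A|Tz|$.

Take $\varphi_p$ from Proposition 4 and set $f(z)=\varphi_p(Tz)/\gamma_p$. This function satisfies (2) or (3), respectively. By (18), the point
$$z^*=T^{-1}(\tau w)=A^2\tau\beta v$$
has coordinates of size at most $c_0^2M/4$, so it lies in $\Omega$. For $p=2$ the gradient vanishes at $z^*$, so $f$ varies by at most $M^2/2$ on $\Omega$. Thus $f\in\mathcal F_p$.

On $W$, the function $f$ agrees with the one on which the method was run. The method therefore returns the same point for $f$, and $f\ge0$ there. With
$$R^2=\frac{\tau|w|^2}n=\frac{c_0^4}{144}\min\{M/\Lambda,\ \tau^2\},$$
we have $f(z^*)\le-R/8$ for $p=1$, and $f(z^*)\le-R^2/4$ for $p=2$. Finally
$$R\ge c\min\Big\{\sqrt{M/\Lambda},\ \frac n{\Lambda\ln N}\Big\}.$$
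Returning to the original units gives (4). □

**Corollary 1.** On $\mathcal F_2$, coordinate search has error at most $h$ after $O(n^2/h^2)$ evaluations. If $N\ge2$ and $h\ge\Lambda(\ln N/n)^2$, then every deterministic method with $N$ evaluations has worst-case error at least $ch/\Lambda$.

**Proof:** The first claim is Proposition 1. Under the stated condition, the minimum in (4) is attained by its first term. □

**Corollary 2.** There is a constant $C_1$ such that the following holds on $\mathcal F_2$ for all large $n$ and $e^{-\sqrt n}\le h\le n^{-2}$. A randomized method attains the expected error $C_1nh^2$ with a number of grid evaluations polynomial in $n$. The least $N$ with $e_2(N)\le C_1nh^2$ satisfies
$$c\sqrt n/\Lambda\le\ln N\le C\sqrt n.$$

**Proof:** Belloni et al. [4, Corollary 1] show that if $F$ is uniformly within $\varepsilon/n$ of a convex function $f$ on a well-rounded body such as the box, then annealing on $F$ attains the expected error $O(\varepsilon)$. It uses $n^{4.5}$ values of $F$, up to logarithmic factors.

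In grid units take $F(u)=Ef(Z(u))$, which is within $1/8$ of $f$ and costs at most $n+1$ evaluations. Replace the resulting point $u$ by the best value of $Z(u)$. This gives the expected error $O(nh^2)$ in the original units.

The upper bound on $\ln N$ follows from (5), for $C_1$ large enough. For the lower bound, note that $h/\Lambda\ge n^2h^2/\Lambda$, which exceeds any fixed multiple of $nh^2$ for large $n$. So the second term in (4) must be $O(\sqrt n\,h)$. □

## 5 Conclusions

For Lipschitz and for smooth convex functions on a box, the resolution that deterministic methods can obtain from a grid was determined up to a factor $O(\ln2n)$, for budgets from polynomial in $n/h$ up to $e^{\sqrt n}$. With a polynomial budget, and apart from logarithms, a worst-case error $\varepsilon$ requires the grid to be refined to
$$h\approx\max\{\varepsilon^{2/p},\ \varepsilon^{1/p}/n\},$$
and this spacing suffices.

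The lower bound covers every deterministic rule for building models or choosing directions. On the grids of Corollary 1, such rules may save evaluations, but in the worst case they cannot substantially postpone refinement. Corollary 2 shows that randomization can do so on fine grids, even though all function values are exact.

Several questions remain open. The factor $\ln2n$ between (4) and (5) has not been removed. The bounds no longer match when $\ln N$ is much larger than both $\sqrt n$ and $n\sqrt h$. The upper bound requires a budget polynomial in $1/h$, rather than in $\ln(1/h)$. Finally, Algorithm C is economical only in function evaluations: it stores distributions on exponentially many points, and it is not proposed as a practical method.
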